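# When a Sparse Spectrum Pays: A Sharp Threshold for Linear Trading Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-spectrum trading positions discard the weak principal portfolios of an estimated prediction matrix. This raises the expected return only if the discarded portfolios lose money. We determine when that can happen in a large market with Gaussian residuals. Let $\kappa_1$ and $\kappa_2$ be the bulk condition numbers of the residual returns and of the signals. A gain per asset is possible if and only if $1/\kappa_1+1/\kappa_2<1$. We also find the exact largest gain per unit of discarded in-sample return. It depends on the two spectra only through $\kappa_1$ and $\kappa_2$, and it equals $(\sqrt{2\kappa-2}-\sqrt{\kappa})^2$ when both are $\kappa\geqslant 2$. No condition is placed on the rank or the singular vectors of the prediction matrix.

## 1 Introduction

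A linear trading position (LTP) is a matrix that turns the signals of $N$ assets into holdings. Kelly et al. [2023] decompose the best LTP into principal portfolios (PPs), one for each singular value of the prediction matrix. The closed-form position (LTP-CF) holds all the PPs of the estimated matrix, and the PP strategy (LTP-PP) holds the first few. Lai and Yang [2025] add a nuclear norm penalty and obtain the linear trading position with sparse spectrum (LTPSS). They report that its mean return is at least that of LTP-CF on six of seven data sets, and that several individual PPs have negative mean returns.

However, the usual argument for sparsity does not explain such a gain. The return is linear in the position, so a PP made of pure noise has expected return zero, and removing it gains nothing. Sparsity helps only if estimation error makes some PPs point systematically *against* the true prediction matrix. We ask when this happens and how much it can cost.

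**A heuristic with two assets:** let the prediction matrix be $\mathrm{diag}(t,0)$ with $t$ large. Add independent errors $w_{11},w_{12},w_{21},w_{22}$ with variances $\kappa_1\kappa_2,\kappa_1,\kappa_2,1$. The small singular value is then
$$\sigma_2\approx\Big|w_{22}-\frac{w_{12}w_{21}}{t}\Big|\Big(1-\frac{w_{12}^2+w_{21}^2}{2t^2}\Big),\qquad \mathbb E\sigma_2^2\approx 1+\frac{\kappa_1\kappa_2-\kappa_1-\kappa_2}{t^2}.$$
The true return of the second PP is $t\,\partial\sigma_2/\partial t$. This suggests a loss when $1/\kappa_1+1/\kappa_2<1$.

We prove that in a large market no prediction matrix produces a loss under a weaker condition. There are three **main difficulties: 1.** The prediction matrix may have any rank and need not be aligned with either covariance. **2.** Sums of the small singular values are not convex, so symmetry of the noise does not determine the sign of their returns. **3.** A lower bound needs a positive fraction of losing PPs, and it must be built for prescribed covariances.

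Our contributions are as follows. **1.** We bound the gain over LTP-CF of LTP-PP, LTPSS, and all iterates of the LTPSS algorithm, even when they are tuned with hindsight (Theorem 5). The bound is zero if $1/\kappa_1+1/\kappa_2\geqslant1$. **2.** We show that the bound is sharp for every pair of limiting spectra (Theorem 6). **3.** We show that whitening the signals in the sample removes the gain, even if their distribution then changes (Theorem 7).

## 2 Preliminaries and Related Works

### 2.1 Linear Trading Positions

Let $S_j,R_{j+1}\in\mathbb R^N$ be the signals and the subsequent returns. A position $L$ with $\|L\|_2\leqslant1$ earns $S_j^\top LR_{j+1}$. The estimated prediction matrix and its singular value decomposition are
$$\hat\Pi:=\frac1T\sum_{j=1}^{T}R_{j+1}S_j^\top,\qquad \hat\Pi^\top=\sum_{k=1}^N\sigma_ku_kv_k^\top,\qquad \sigma_1\geqslant\dots\geqslant\sigma_N .$$
The $k$-th PP is $u_kv_k^\top$. LTP-CF is $L_{CF}:=\sum_{k\leqslant N}u_kv_k^\top$, and LTP-PP is $\sum_{k\leqslant l}u_kv_k^\top$. For $\eta>0$, LTPSS solves
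$$\min_{\|L\|_2\leqslant 1}\ -\mathrm{tr}(L\hat\Pi)+\eta\|L\|_*. \tag{LTPSS}$$

### 2.2 Statistical Model

We use the predictive regression $R_{j+1}=\Theta S_j+\varepsilon_{j+1}$. The residuals are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the signals. We condition on the signals and put
$$\Gamma:=\frac1T\sum_{j=1}^TS_jS_j^\top,\qquad \Pi:=\Theta\Gamma .$$
Then $\hat\Pi=\Pi+T^{-1/2}\Sigma^{1/2}Z\Gamma^{1/2}$, where $Z$ has i.i.d. standard normal entries.

In a fresh period whose signal has second moment $\Gamma$, a position $L$ has expected return $\mathrm{tr}(L\Pi)$. Other second moments are treated in Section 4.2. The $k$-th PP therefore earns $\sigma_k$ in the sample, while its true return is
$$r_k:=v_k^\top\Pi u_k .$$

Multiplying $\hat\Pi$, $\Pi$, and $\eta$ by one constant changes no position. We may therefore choose units in which
$$\hat\Pi=\Pi+W,\qquad W:=N^{-1/2}\Sigma^{1/2}Z\Gamma^{1/2}. \tag{1}$$
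We let $N\to\infty$ under the following assumption.

**Assumption (A).** The norm $\|\Pi\|_2$ is bounded. The matrices $\Sigma$ and $\Gamma$ are positive definite, and their empirical eigenvalue distributions converge weakly. The supports of the two limits have smallest point $1$ and largest points $\kappa_1<\infty$ and $\kappa_2<\infty$, respectively.

Setting the positive lower endpoints to $1$ is again a choice of units. We call $\kappa_1,\kappa_2$ the *bulk condition numbers*. Assumption (A) allows $o(N)$ outlying eigenvalues of any size, such as market factors.

### 2.3 Known Results on the Sign of the Returns

First-order perturbation gives
$$r_k=\frac{d}{d\zeta}\,\sigma_k(\zeta\Pi+W)\Big|_{\zeta=1}. \tag{2}$$
The function $\zeta\mapsto\mathbb E\sum_{k\leqslant l}\sigma_k(\zeta\Pi+W)$ is even and convex. Hence the first $l$ PPs together never lose in expectation, but this says nothing about the discarded ones.

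For white noise ($\Sigma=\Gamma=I$), every singular value increases stochastically with the signal. This goes back to Śniady [2002], and Matsuda [2026] proves a strict form for real matrices. By (2), it gives $\mathbb Er_k\geqslant0$. Hösli et al. [2005] prove a related monotonicity for a log-determinant under one-sided correlation.

In matrix denoising, the $r_k$ are the oracle singular values. Following Ledoit and Péché [2011], they have been computed from resolvents for cross-covariance matrices [Benaych-Georges et al., 2023] and for rotation-invariant additive noise [Troiani et al., 2022; Pourkamali and Macris, 2023]. We borrow this encoding. The algorithm of Benaych-Georges et al. replaces negative estimates by zero. Shrinkage under correlated noise has been studied for signals of fixed rank [Leeb and Romanov, 2021; Su and Wu, 2022]. We know of no earlier result that determines, for signals of arbitrary rank, which covariances allow negative oracle values or how negative they can be.

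## 3 Methodology

We first reduce the competing positions to their spectral energies. We then prove an inequality for the resolvent of $\hat\Pi$. Last, we turn it into a bound on returns and show that the bound is sharp.

### 3.1 Gain of a Sparse Spectrum

Call $L_\lambda:=\sum_k\lambda_ku_kv_k^\top$ an *ordered position* if $1\geqslant\lambda_1\geqslant\dots\geqslant\lambda_N\geqslant0$. LTP-CF and LTP-PP are ordered. The following elementary fact shows that LTPSS is ordered too, and that its energies at the optimum are $0$ or $1$.

**Proposition 1.** *If no $\sigma_k$ equals $\eta$, the unique solution of (LTPSS) is $\sum_{\sigma_k>\eta}u_kv_k^\top$.*

*Proof.* Put $c_k:=u_k^\top Lv_k$. Then $|c_k|\leqslant1$ and $\sum_k|c_k|\leqslant\|L\|_*$. The objective is therefore at least
$$\sum_k(\eta|c_k|-\sigma_kc_k)\geqslant-\sum_k(\sigma_k-\eta)_+,$$
and the stated matrix attains this value.

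Let $l$ be the number of $\sigma_k$ above $\eta$. Equality forces $c_k=1$ for $k\leqslant l$, and $\|L\|_*=l$. The first condition gives $Lv_k=u_k$ and $L^\top u_k=v_k$ for $k\leqslant l$. The second then makes $L$ vanish on the orthogonal complement of $v_1,\dots,v_l$. ∎

Lai and Yang [2025] show that each step of their Krasnosel'skiĭ–Mann algorithm, started at LTP-PP, updates the energies by
$$\lambda_k\mapsto(1-\theta)\lambda_k+\theta\min\{\max\{\lambda_k+\beta(\sigma_k-\eta),0\},1\},$$
with $\beta>0$ and $0<\theta\leqslant1$. This map is nondecreasing in $\lambda_k$ and $\sigma_k$, so every iterate is ordered.

**Definition 2.** *The gain and the cost of $L_\lambda$, per asset and relative to LTP-CF, are*
$$\mathrm{Gain}(\lambda):=\frac1N\mathrm{tr}\big((L_\lambda-L_{CF})\Pi\big)=-\frac1N\sum_k(1-\lambda_k)r_k,$$
$$\mathrm{Cost}(\lambda):=\frac1N\mathrm{tr}\big((L_{CF}-L_\lambda)\hat\Pi\big)=\frac1N\sum_k(1-\lambda_k)\sigma_k.$$
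*The reversal rate is*
$$\gamma=\gamma(\kappa_1,\kappa_2):=\max_{x\geqslant0}f(x),\qquad f(x):=x\Big(1-\frac{1+x}{\kappa_1+x}-\frac{1+x}{\kappa_2+x}\Big). \tag{3}$$

Thus the cost is the in-sample return that is given up. The bracket in (3) is nonincreasing in $x$ and tends to $-1$. Hence the maximum exists, and
$$\gamma>0\iff\frac1{\kappa_1}+\frac1{\kappa_2}<1. \tag{4}$$

### 3.2 Resolvent Inequality

In this subsection we assume that $\|\Pi\|_2$ is bounded and
$$I\preceq\Sigma\preceq\kappa_1I,\qquad I\preceq\Gamma\preceq\kappa_2I. \tag{5}$$
Write $\langle K\rangle:=N^{-1}\mathrm{tr}K$ and $\mathrm{Im}\,K:=(K-K^*)/2i$. Fix $z$ in the quadrant $\mathcal Q:=\{\mathrm{Re}\,z>0,\ \mathrm{Im}\,z<0\}$, so that $\mathrm{Im}\,z^2<0$. Define
$$\mathcal G:=\begin{bmatrix}zI&-\hat\Pi\\-\hat\Pi^\top&zI\end{bmatrix}^{-1},\qquad \mu_N:=\frac1N\sum_k\delta_{\sigma_k},\qquad \nu_N:=\frac1N\sum_kr_k\delta_{\sigma_k}.$$
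The blocks of $\mathcal G$ are
$$\mathcal G_{11}=\sum_k\frac{z\,v_kv_k^\top}{z^2-\sigma_k^2},\qquad \mathcal G_{22}=\sum_k\frac{z\,u_ku_k^\top}{z^2-\sigma_k^2},\qquad \mathcal G_{21}=\sum_k\frac{\sigma_ku_kv_k^\top}{z^2-\sigma_k^2}.$$
Consequently,
$$\langle\mathcal G_{11}\rangle=\langle\mathcal G_{22}\rangle=\int\frac{z\,d\mu_N(s)}{z^2-s^2},\qquad \langle\Pi\mathcal G_{21}\rangle=\int\frac{s\,d\nu_N(s)}{z^2-s^2}. \tag{6}$$
Set
$$g:=\mathbb E\langle\mathcal G_{11}\rangle,\quad h:=\mathbb E\langle\Pi\mathcal G_{21}\rangle,\quad a:=\mathbb E\langle\Sigma\mathcal G_{11}\rangle,\quad b:=\mathbb E\langle\Gamma\mathcal G_{22}\rangle,$$
$$A:=zI-b\Sigma,\qquad D:=zI-a\Gamma,\qquad G:=\begin{bmatrix}A&-\Pi\\-\Pi^\top&D\end{bmatrix}^{-1}.$$

**Proposition 3.** *The matrix $G$ exists, $\|G\|_2\leqslant1/|\mathrm{Im}\,z|$, and $\|\mathbb E\mathcal G-G\|_2=O(1/N)$. Moreover, $\mathrm{Var}\langle K\mathcal G\rangle=O(N^{-2})$ for deterministic $K$ of bounded norm.*

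This is a standard deterministic equivalent; see Hachem et al. [2007]. Supplementary A.1 contains a short proof.

The next theorem is the main step. Its proof does not solve the equations for $a$ and $b$. Step 1 adapts a familiar device, which is to read stability from the imaginary part of a Dyson equation [Ajanki et al., 2019].

**Theorem 4.** *Under (5), for every $z\in\mathcal Q$,*
$$\limsup_{N\to\infty}|g|\leqslant1,\qquad \liminf_{N\to\infty}\ \mathrm{Im}(h+\gamma zg)\geqslant0 .$$

*Proof.* All the normalized traces below are bounded. It suffices to work along a subsequence on which they converge, and we keep the same symbols for their limits. By Proposition 3, the limits $g,h,a,b$ may be computed from $G$ in place of $\mathbb E\mathcal G$.

For $s\geqslant0$, the numbers $z/(z^2-s^2)$ and $|z|^2/(z^2-s^2)$ have positive imaginary part, and $z^2/(z^2-s^2)$ has nonnegative imaginary part. Put $J:=\mathrm{Im}(zg)$. Since $\Gamma\succeq I$,
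$$\mathrm{Im}\,b\geqslant\mathrm{Im}\,g>0,\qquad \mathrm{Im}(\bar zb)\geqslant\mathrm{Im}(\bar zg)>0,\qquad \mathrm{Im}(zb)\geqslant J\geqslant0, \tag{7}$$
and likewise with $a$ in place of $b$. The strict inequalities survive the limit because $\|\hat\Pi\|_2$ is bounded in probability.

The definition of $G$ gives $G_{21}=G_{12}^\top$ and
$$AG_{11}-\Pi G_{21}=I,\qquad G_{11}A-G_{12}\Pi^\top=I,\qquad G_{11}\Pi=G_{12}D. \tag{8}$$
The normalized trace of the first identity is
$$zg-ab-h=1. \tag{9}$$
Introduce the nonnegative numbers
$$y:=\langle\Sigma G_{12}\Gamma G_{12}^*\rangle,\qquad p:=\langle G_{12}\Gamma G_{12}^*\rangle,\qquad q:=\langle\Sigma G_{12}G_{12}^*\rangle .$$
By (5), $p\geqslant y/\kappa_1$ and $q\geqslant y/\kappa_2$.

**Step 1: the diagonal blocks.** Take the adjoint of the second identity in (8), multiply it on the left by $G_{11}$, and use the third identity. This gives
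$$G_{11}=G_{11}A^*G_{11}^*-G_{12}DG_{12}^*. \tag{10}$$
Its imaginary part shows that $\mathrm{Im}\,G_{11}\succeq(\mathrm{Im}\,b)\,G_{11}G_{11}^*$. By Cauchy–Schwarz, $\langle G_{11}G_{11}^*\rangle\geqslant|g|^2$. So (7) yields $\mathrm{Im}\,g\geqslant|g|^2\,\mathrm{Im}\,g$, that is, $|g|\leqslant1$.

Now multiply (10) by $z$ before taking the imaginary part:
$$\mathrm{Im}(zG_{11})=Q+\mathrm{Im}(za)\,G_{12}\Gamma G_{12}^*,\qquad Q:=\mathrm{Im}(\bar zb)\,G_{11}\Sigma G_{11}^*-\mathrm{Im}(z^2)\,G_{12}G_{12}^* .$$
Here $Q\succeq0$ and $\langle Q\rangle\geqslant\mathrm{Im}(\bar zb)|g|^2>0$. Taking traces against $I$ and against $\Sigma$ gives
$$J=\langle Q\rangle+p\,\mathrm{Im}(za),\qquad (1-y)\,\mathrm{Im}(za)=\langle\Sigma Q\rangle\geqslant\langle Q\rangle>0.$$
Hence $y<1$ and $J\leqslant(1-y+p)\,\mathrm{Im}(za)$. The same argument applies to $G_{22}$. Therefore
$$\mathrm{Im}(za)\geqslant\frac{J}{1-y+p},\qquad \mathrm{Im}(zb)\geqslant\frac{J}{1-y+q}. \tag{11}$$

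**Step 2: the off-diagonal block.** Multiply the first identity in (8) on the right by $\Pi$ and use the third. We obtain $\Pi=AG_{12}D-\Pi G_{21}\Pi$. Multiply this on the right by $G_{12}^*$, which is the entrywise conjugate $\overline{G_{21}}$, and take the trace:
$$\bar h=\langle AG_{12}DG_{12}^*\rangle-\big\langle\Pi G_{21}\,\overline{\Pi G_{21}}\big\rangle .$$
For every square matrix $K$, the number $\mathrm{tr}(K\overline K)$ is real. **So the last term has no imaginary part, however $\Pi$ is oriented relative to $\Sigma$ and $\Gamma$.** Expanding $A$ and $D$ gives
$$\mathrm{Im}\,h=-\mathrm{Im}(z^2)\langle G_{12}G_{12}^*\rangle+p\,\mathrm{Im}(za)+q\,\mathrm{Im}(zb)-y\,\mathrm{Im}(ab).$$
The first term on the right is nonnegative. By (9), $\mathrm{Im}(ab)=J-\mathrm{Im}\,h$. Together with (11), these facts give
$$(1-y)\,\mathrm{Im}\,h\geqslant J\Big(\frac{p}{1-y+p}+\frac{q}{1-y+q}-y\Big). \tag{12}$$

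**Step 3: one remaining parameter.** Let $x:=y/(1-y)\geqslant0$. The two fractions in (12) increase with $p$ and $q$. They are therefore at least $x/(\kappa_1+x)$ and $x/(\kappa_2+x)$. Multiplying (12) by $1/(1-y)=1+x$ gives
$$\mathrm{Im}\,h\geqslant-f(x)J\geqslant-\gamma J. \qquad ∎$$

### 3.3 Upper Bound and Sharp Threshold

**Theorem 5.** *Under Assumption (A), the following hold almost surely.*

*(a) No band of consecutive PPs loses at a rate above $\gamma$:*
$$\liminf_{N\to\infty}\ \min_{1\leqslant i\leqslant j\leqslant N}\ \frac1N\sum_{k=i}^j(r_k+\gamma\sigma_k)\geqslant0 .$$

*(b) Uniformly over all ordered positions,*
$$\mathrm{Gain}(\lambda)\leqslant\gamma\,\mathrm{Cost}(\lambda)+o(1).$$

*Proof.* **Part (a):** Clip the eigenvalues of $\Sigma$ and $\Gamma$ to $[1,\kappa_1]$ and $[1,\kappa_2]$. Let $\hat\Pi'$ be the resulting matrix (1), with the same $\Pi$ and $Z$.

All but $o(N)$ eigenvalues move by $o(1)$, and almost surely $\|Z\|_2\leqslant3\sqrt N$ for large $N$. So $\hat\Pi-\hat\Pi'$ is the sum of a matrix of rank $o(N)$ and a matrix of norm $o(1)$. By the resolvent identity, the same is true of the difference of the two resolvents. This difference also has bounded norm. Hence the traces (6) of the two models differ by $o(1)$.

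In the clipped model, Proposition 3 and the Borel–Cantelli lemma show that these traces are $g+o(1)$ and $h+o(1)$ almost surely. This holds simultaneously for a countable dense set of $z\in\mathcal Q$. Fix such an outcome.

Since $|r_k|\leqslant\|\Pi\|_2$, we have $|\nu_N|\leqslant C\mu_N$. All but $o(N)$ singular values lie in a fixed interval $[0,M]$. So every subsequence has a further subsequence on which $\mu_N\to\mu$ and $\nu_N\to\nu$ weakly, with $|\nu|\leqslant C\mu$ and $\mu$ supported in $[0,M]$. By Theorem 4, (6), and continuity in $z$,
$$\Big|\int\frac{z\,d\mu(s)}{z^2-s^2}\Big|\leqslant1,\qquad \mathrm{Im}\int\frac{s\,d\nu(s)+\gamma s^2\,d\mu(s)}{z^2-s^2}\geqslant0\qquad(z\in\mathcal Q).$$

The first inequality rules out atoms of $\mu$. Indeed, an atom at $s_0\geqslant0$ would make the integral unbounded along $z=s_0+\epsilon(1-i)$ as $\epsilon\downarrow0$.

In the second inequality, $z^2$ ranges over the whole lower half-plane. Stieltjes inversion in the variable $s^2$ shows that $s\,d\nu+\gamma s^2\,d\mu$ is a nonnegative measure. Since there is no atom at $0$,
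$$d\nu+\gamma s\,d\mu\geqslant0. \tag{13}$$

The signed measures $d\nu_N+\gamma\min\{s,M\}\,d\mu_N$ converge weakly to (13). Their total variations are dominated by a constant multiple of $\mu_N$, whose limit has no atoms. The convergence is therefore uniform over intervals. The singular values are almost surely distinct, so each band of indices corresponds to an interval. Since $\sigma_k\geqslant\min\{\sigma_k,M\}$, part (a) follows.

**Part (b):** The vector $(1-\lambda_k)_k$ is a convex combination of indicators of tails $\{k>l\}$, $0\leqslant l\leqslant N$. Apply part (a) to each tail. ∎

The uniformity in part (b) allows $l$, $\eta$, and the number of iterations to depend on the data, and even on $\Pi$. The next theorem shows that $\gamma$ cannot be lowered for any given sequence of covariances.

**Theorem 6.** *Let $\Sigma$ and $\Gamma$ be any sequences as in Assumption (A), with $\gamma>0$. For every $\epsilon\in(0,\gamma)$ there are a bounded sequence of prediction matrices and constants $\eta,c>0$ such that, for all large $N$, LTPSS with parameter $\eta$ satisfies*
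$$\mathbb E\,\mathrm{Gain}\geqslant(\gamma-\epsilon)\,\mathbb E\,\mathrm{Cost},\qquad \mathbb E\,\mathrm{Cost}\geqslant c .$$

The proof is given in Supplementary A.2. In the construction, the most volatile signals predict the most volatile returns, while the quietest signals and returns are unrelated. The PPs associated with the quiet directions then lose money.

Theorems 5 and 6, together with (4), answer the question of Section 1. **A sparse spectrum can raise the limiting expected return per asset, for some prediction matrix, if and only if $1/\kappa_1+1/\kappa_2<1$.**

## 4 Implications for Trading

### 4.1 Size of the Gain

Let $\kappa_1=\kappa_2=\kappa\geqslant2$. Substituting $w=\kappa+x$ in (3) gives $f=3\kappa-2-w-2\kappa(\kappa-1)/w$. The maximum is at $w=\sqrt{2\kappa(\kappa-1)}$, so
$$\gamma(\kappa,\kappa)=\big(\sqrt{2\kappa-2}-\sqrt\kappa\big)^2 .$$

| $\kappa$ | $\leqslant2$ | $3$ | $5$ | $9$ | $50$ |
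|---|---|---|---|---|---|
| $\gamma(\kappa,\kappa)$ | $0$ | $0.072$ | $0.351$ | $1$ | $8$ |

*Table 1: Largest gain per unit of discarded in-sample return.*

For $\kappa>9$, a positive fraction of the PPs can together lose more than they appear to earn in the sample. For unequal condition numbers, (3) gives $\gamma\leqslant\min\{\kappa_1,\kappa_2\}-1$, and $\gamma\to\kappa_2-1$ as $\kappa_1\to\infty$. In denoising terms, (4) is the exact condition under which a band of oracle singular values can have a negative sum of order $N$.

### 4.2 Next-Period Signals and Whitening

Suppose that, given the sample, the next signal has second moment $\Gamma_+$ instead of $\Gamma$. The return of the $k$-th PP becomes $v_k^\top\Pi\Gamma^{-1}\Gamma_+u_k$. If $\|\Gamma^{-1}\Gamma_+-I\|_2\to0$, all returns change by $o(1)$ uniformly, and Theorems 5 and 6 are unaffected. This covers i.i.d. Gaussian signals with bounded condition number when $N/T\to0$.

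Whitening removes the need for $\Gamma_+$ to be close to $\Gamma$. Replace every signal $S$ by $\Gamma^{-1/2}S$. The new signals have sample second moment $I$, and the next one has second moment
$$K:=\Gamma^{-1/2}\Gamma_+\Gamma^{-1/2}\succeq0 .$$
With $\Pi,u_k,v_k$ now referring to the whitened model, the true returns are $r_k^+:=v_k^\top\Pi Ku_k$.

**Theorem 7.** *Suppose that the whitened model satisfies Assumption (A) and that $K$ is a bounded sequence depending only on the signals. Then Theorem 5 holds with $r_k^+$ in place of $r_k$ and with $\gamma=0$.*

The proof is given in Supplementary A.3. For i.i.d. centered Gaussian signals with any nonsingular covariance, $K$ is almost surely bounded whenever $\limsup N/T<1$. After whitening, no ordered position then beats LTP-CF in limiting out-of-sample return per asset.

## 5 Conclusion

A sparse spectrum raises the expected return only by removing PPs that point against the true prediction matrix. In a large market, this can give a gain per asset exactly when the bulk condition numbers satisfy $1/\kappa_1+1/\kappa_2<1$. The largest gain per unit of discarded in-sample return is $\gamma(\kappa_1,\kappa_2)$, and whitening the signals removes it.

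The results concern expected return, so sparsity may still improve the Sharpe ratio below the threshold. They are asymptotic and assume Gaussian residuals independent of the signals. The lagged-return signals in the experiments of Lai and Yang [2025] do not have this independence. Two questions remain open. One is whether the same threshold governs LTPSS for every finite $N$. The other is whether it holds for unwhitened i.i.d. signals, evaluated at their population covariance, when $N/T$ does not vanish.

## A Supplementary Material

### A.1 Proof of Proposition 3

Let $\mathcal W:=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix}$. We have $\|\mathcal G\|_2\leqslant1/|\mathrm{Im}\,z|$ and $d\mathcal G=\mathcal G\,(d\mathcal W)\,\mathcal G$. So $\langle K\mathcal G\rangle$ is an $O(1/N)$-Lipschitz function of $Z$ in the Frobenius norm. The Gaussian Poincaré inequality gives the variance bound.

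Let $\tilde{\mathcal W}$ be an independent copy of $\mathcal W$. Gaussian integration by parts gives $\mathbb E[\mathcal W\mathcal G]=\mathbb E[\tilde{\mathcal W}\mathcal G\tilde{\mathcal W}\mathcal G]$. Averaging over the copy alone,
$$\tilde{\mathbb E}[\tilde{\mathcal W}\mathcal G\tilde{\mathcal W}]=\begin{bmatrix}\langle\Gamma\mathcal G_{22}\rangle\Sigma&N^{-1}\Sigma\mathcal G_{21}^\top\Gamma\\N^{-1}\Gamma\mathcal G_{12}^\top\Sigma&\langle\Sigma\mathcal G_{11}\rangle\Gamma\end{bmatrix}.$$
The off-diagonal blocks have norm $O(1/N)$. By the variance bound, replacing the two traces by their means also costs $O(1/N)$. Thus, in spectral norm,
$$\mathbb E[\mathcal W\mathcal G]=\mathrm{diag}(b\Sigma,a\Gamma)\,\mathbb E\mathcal G+O(1/N).$$
Taking expectations in the identity that defines $\mathcal G$ gives
$$\begin{bmatrix}A&-\Pi\\-\Pi^\top&D\end{bmatrix}\mathbb E\mathcal G=I+O(1/N).$$
Since $\mathrm{Im}\,a,\mathrm{Im}\,b>0$, the block matrix on the left has imaginary part at most $(\mathrm{Im}\,z)I\prec0$. Its inverse $G$ therefore exists and has norm at most $1/|\mathrm{Im}\,z|$. Multiplying by $G$ completes the proof. ∎

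### A.2 Proof of Theorem 6

We use three standard facts about Gaussian matrices.

**(F1)** Let $X$ be $m\times m$ with i.i.d. $\mathcal N(0,1/m)$ entries, and fix $t>1$. With probability tending to one, uniformly in $w\geqslant t$,
$$\|(wI+X)^{-1}\|_2=O(1),\qquad \frac1m\|(wI+X)^{-1}\|_F^2=\frac1{w^2-1}+o(1).$$
Indeed, $\limsup_m\|X^k\|_2\leqslant k+1$ almost surely for each $k$ [Bai and Yin, 1986]. Choosing $k$ with $k+2<t^k$ shows that the Neumann series converges geometrically. The limit then follows term by term from the circular moments $m^{-1}\mathrm{tr}\big(X^j(X^k)^\top\big)\to\mathbf 1_{j=k}$.

**(F2)** Let $X$ have at most $N$ rows, $n=\lfloor\delta N\rfloor$ columns with $0<\delta<1$, and i.i.d. $\mathcal N(0,1/N)$ entries. Let $K\succeq0$ be independent of $X$. With probability tending to one,
$$\|X^\top KX-N^{-1}(\mathrm{tr}K)I\|_2\leqslant C\sqrt\delta\,\|K\|_2,$$
where $C$ is absolute. This is the Hanson–Wright inequality [Rudelson and Vershynin, 2013] with a union bound over a $1/4$-net of the sphere.

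**(F3)** If $Z'$ is $n\times n$ with standard normal entries, then $n^{-1/2}\|Z'\|_2\to2$ and $n^{-3/2}\|Z'\|_*\to8/(3\pi)$ in probability.

**Step 1: removing outliers.** By Proposition 1, LTPSS almost surely has
$$\mathrm{Gain}=-\nu_N([0,\eta]),\qquad \mathrm{Cost}=\int_{[0,\eta]}s\,d\mu_N,$$
and both are bounded. In the proof of Theorem 5, the original and the clipped model have the same limiting transforms (6). Their limit measures have no atoms, so these transforms determine them. Clipping therefore changes both expectations by $o(1)$, and we may assume (5).

**Step 2: construction.** Let $x_0>0$ attain the maximum in (3), and put $t:=\sqrt{1+1/x_0}>1$. For $\zeta\geqslant1$ define
$$x(\zeta):=\frac1{\zeta^2t^2-1},\qquad \varphi(\zeta):=\left(\frac{1+x(\zeta)}{(1+x(\zeta)/\kappa_1)(1+x(\zeta)/\kappa_2)}\right)^{1/2}.$$
We have $x(1)=x_0$ and $\zeta x'=-2x(1+x)$. Hence
$$\frac{d\log\varphi}{d\log\zeta}\Big|_{\zeta=1}=-f(x_0)=-\gamma .$$
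Fix $\zeta_1>1$ close to $1$, and then $\omega>0$ small, so that
$$\log\frac{(1+3\omega)\varphi(\zeta_1)}{(1-3\omega)\varphi(1)}\leqslant-\Big(\gamma-\frac\epsilon2\Big)\log\zeta_1. \tag{14}$$
Since $\gamma>0$, both $\kappa_1$ and $\kappa_2$ exceed $1$. We also require $(1+\omega)^2<\min\{\kappa_1,\kappa_2\}$.

The endpoints belong to the limiting supports. So there is $\rho>0$ such that, for large $N$, at least $\rho N$ eigenvalues of $\Sigma$ lie in each of $[1,1+\omega]$ and $[\kappa_1/(1+\omega),\kappa_1]$. The same holds for $\Gamma$ with $\kappa_2$.

Diagonalize $\Sigma$ and $\Gamma$ by separate orthogonal changes of coordinates. For a small $\delta\in(0,\rho)$, split the coordinates into three blocks:

- block $0$ has size $n=\lfloor\delta N\rfloor$, and both matrices have their eigenvalues there in the lower interval;
- block $1$ has size $m=\lfloor\rho N\rfloor$, and both have their eigenvalues there in the upper interval;
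- block $2$ contains the remaining coordinates.

Put
$$P:=\mathrm{diag}\big(0,\ t\sqrt{m/N}\,I,\ \delta^{-1}I\big),\qquad \Pi_\zeta:=\zeta\,\Sigma^{1/2}P\,\Gamma^{1/2},\qquad \zeta\in[1,\zeta_1].$$
The estimated matrix is $\hat\Pi_\zeta=\Sigma^{1/2}Y\Gamma^{1/2}$, where $Y:=\zeta P+Z/\sqrt N$.

**Step 3: the small singular values.** The estimates in this step hold with probability tending to one, uniformly over deterministic $\zeta\in[1,\zeta_1]$. Their constants may depend on $t,\zeta_1,\rho,\kappa_1,\kappa_2$, but not on $\delta$ or $N$. Write $x=x(\zeta)$, and let $\bullet$ denote the union of blocks $1$ and $2$.

By (F1), $\|Y_{11}^{-1}\|_2=O(1)$ and $N^{-1}\|Y_{11}^{-1}\|_F^2=x+o(1)$. For small $\delta$ we also have $\|Y_{22}^{-1}\|_2=O(\delta)$. Block inversion gives
$$B:=Y_{\bullet\bullet}^{-1}=\mathrm{diag}(Y_{11}^{-1},0)+O(\delta).$$
Define
$$V:=\begin{bmatrix}I\\-BY_{\bullet0}\end{bmatrix},\qquad U:=\begin{bmatrix}I\\-B^\top Y_{0\bullet}^\top\end{bmatrix},\qquad H:=Y_{00}-Y_{0\bullet}BY_{\bullet0}.$$
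The Schur complement formula is $Y^{-1}=VH^{-1}U^\top+\mathrm{diag}(0,B)$. Thus
$$\hat\Pi_\zeta^{-1}=(\Gamma^{-1/2}V)\,H^{-1}\,(\Sigma^{-1/2}U)^\top+O(1). \tag{15}$$

The matrix $B$ is independent of $Y_{\bullet0}$ and $Y_{0\bullet}$. By (F2),
$$V^\top V=(1+x)I+O(\sqrt\delta).$$
Also by (F2), the eigenvalues of $V^\top\Gamma^{-1}V$ and $U^\top\Sigma^{-1}U$ equal $1+x/\kappa_2$ and $1+x/\kappa_1$, respectively, up to a factor between $(1+\omega)^{-1}$ and $1+\omega$ and an additive error $O(\sqrt\delta)$.

Next, $H=[Y_{00}\ \ Y_{0\bullet}]\,V$. The first factor has i.i.d. $\mathcal N(0,1/N)$ entries and is independent of $V$. Hence
$$H=N^{-1/2}Z'(V^\top V)^{1/2}$$
for an $n\times n$ matrix $Z'$ with standard normal entries.

The main term of (15) has rank $n$. By the preceding estimates, its nonzero singular values are $\sqrt N/(\varphi(\zeta)\sigma_j(Z'))$, up to relative errors of at most $\omega+O(\sqrt\delta)$. By (F3), they are all at least a constant times $\delta^{-1/2}$. Applying Weyl's inequality to (15) and taking reciprocals, we obtain
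$$\sigma_{N-n+j}(\hat\Pi_\zeta)=(1+e_j)\,\varphi(\zeta)\frac{\sigma_j(Z')}{\sqrt N},\qquad |e_j|\leqslant\omega+O(\sqrt\delta),\qquad 1\leqslant j\leqslant n. \tag{16}$$
Weyl's inequality also gives $\sigma_{n+1}(\hat\Pi_\zeta^{-1})=O(1)$. So $\sigma_{N-n}(\hat\Pi_\zeta)\geqslant2\eta$ for some $\eta>0$ that does not depend on $\delta$.

Now fix $\delta$ so small that $|e_j|\leqslant2\omega$ and the values (16), which are $O(\sqrt\delta)$, lie below $\eta$. With probability tending to one, LTPSS then discards exactly the last $n$ PPs.

**Step 4: their returns.** Let
$$F(\zeta):=\frac1N\,\mathbb E\sum_{k>N-n}\sigma_k(\hat\Pi_\zeta).$$
Since $\Pi_\zeta$ has rank $N-n$, these singular values are at most $\|W\|_2$, which is bounded in $L^2$. The exceptional event therefore contributes $o(1)$. By (16) and (F3), for all large $N$ and all $\zeta\in[1,\zeta_1]$,
$$1-3\omega\leqslant\frac{F(\zeta)}{\frac{8}{3\pi}\delta^{3/2}\varphi(\zeta)}\leqslant1+3\omega. \tag{17}$$

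The singular values are Lipschitz in $\zeta$. For each $\zeta$ they are almost surely simple and positive. So $F$ is differentiable, and (2) gives
$$\zeta F'(\zeta)=\frac1N\,\mathbb E\sum_{k>N-n}r_k,$$
where the returns are those for the prediction matrix $\Pi_\zeta$.

Apply the mean value theorem to $\log F$ as a function of $\log\zeta$. By (14) and (17), there is a deterministic $\zeta_N\in(1,\zeta_1)$ with
$$-\zeta_NF'(\zeta_N)\geqslant\Big(\gamma-\frac\epsilon2\Big)F(\zeta_N).$$
Take $\Pi:=\Pi_{\zeta_N}$, which is a bounded sequence. By Step 3,
$$\mathbb E\,\mathrm{Gain}=-\zeta_NF'(\zeta_N)+o(1),\qquad \mathbb E\,\mathrm{Cost}=F(\zeta_N)+o(1).$$
By (17), $F(\zeta_N)$ is bounded away from zero. Both claims follow. ∎

### A.3 Proof of Theorem 7

Replace $r_k$ by $r_k^+$ in the definition of $\nu_N$. These weights are bounded, and the second transform in (6) becomes $\langle\Pi K\mathcal G_{21}\rangle$. By Proposition 3 and the proof of Theorem 5, it suffices to show that, under (5) with $\Gamma=I$,
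$$\mathrm{Im}\langle\Pi KG_{21}\rangle\geqslant0$$
for each $z\in\mathcal Q$ and all large $N$.

Since $\Gamma=I$, we have $b=g$ and $D=(z-a)I$. Block inversion gives
$$G_{21}=\Pi^\top E^{-1},\qquad E:=(z-a)A-\Pi\Pi^\top .$$
By (9), $(z-a)b=1+h+o(1)$. Hence
$$E=(z^2-za)I-(1+h+o(1))\,\Sigma-\Pi\Pi^\top .$$
Here $\kappa_2=1$, so $\gamma=0$ and Theorem 4 gives $\mathrm{Im}\,h\geqslant-o(1)$. Also $\mathrm{Im}(za)\geqslant0$. Thus, for large $N$,
$$\mathrm{Im}\,E\preceq(\mathrm{Im}\,z^2+o(1))I\prec0,$$
and so $\mathrm{Im}(E^{-1})\succ0$. Since $\Pi K\Pi^\top\succeq0$,
$$\mathrm{Im}\langle\Pi KG_{21}\rangle=\big\langle\Pi K\Pi^\top\,\mathrm{Im}(E^{-1})\big\rangle\geqslant0. \qquad ∎$$
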